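\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\OO}{\mathcal O}
\renewcommand{\Re}{\operatorname{Re}}

\title{Cloaking of small sources by a lossless layer in nonlinear photoacoustic tomography, and a uniqueness theorem for viscous media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photoacoustic tomography (PAT) seeks an initial pressure from the sound recorded on a surface. For the linear wave equation, a long enough recording determines the initial pressure for every smooth sound speed. We show that this fails for the Westervelt equation, however weak the nonlinearity. Consider a smooth, time-independent medium in the plane containing a thin lossless ring, in which the sound speed is $|x|$ and the nonlinearity coefficient is a nonzero constant. Elsewhere the medium may attenuate through a smooth memory kernel. For any finite recording time, every sufficiently small smooth initial pressure inside the ring has a small smooth extension into the ring, of unrestricted sign, whose wave vanishes identically outside. Complete boundary data then carry no information about the enclosed source. A similar result holds for bounded planar detectors in homogeneous lossless media in two and three dimensions. We also prove that classical viscous damping restores uniqueness, for every smooth sound speed and every positive recording time. This requires no smallness, but one of the two sources being compared must satisfy a convexity condition. The condition always holds in one dimension, and it holds for small sources when the viscosity is constant.
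\end{abstract}

\section{Introduction}\label{sec:intro}

In photoacoustic tomography (PAT), tissue that absorbs a short light pulse acquires an excess pressure while still at rest. The resulting sound is recorded outside the body, and the initial pressure computed from this record is the image. The first mathematical question is whether the record determines that image.

For the linear lossless wave equation the answer is known. Using the unique continuation theorem of Tataru \cite{Tataru}, Stefanov and Uhlmann \cite{SU} proved uniqueness for every smooth sound speed, trapping or not. It suffices that the recording time exceed the largest travel time to the detectors. For linear attenuating models, see \cite{Homan} for frictional damping, \cite{AP18,AP25,KR} for memory and fractional damping, and \cite{KMS} for viscous damping with constant coefficients.

Gupta, Dey, Tala and Roy \cite{GDTR} recently proposed a model that combines attenuation with finite-amplitude effects; see also \cite{GDTWR}. With time-independent coefficients, it reads
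\begin{equation}\label{eq:main}
\begin{aligned}
&\mathcal P(u):=u_{tt}-c^2(x)\Delta u-d(x)\,\M*\Delta u_t-\eta(x)(u^2)_{tt}=0,\quad (x,t)\in\R^n\times(0,T),\\
&u(x,0)=f(x),\qquad u_t(x,0)=0 .
\end{aligned}
\end{equation}
Here $n\le3$, and $(\M*g)(t)=\int_0^t\M(t-t')g(t')\,dt'$. For $f$ supported in a bounded smooth domain $\Omega$, the measurement is
\[
\mathcal W(f)=u|_{\partial\Omega\times[0,T]} .
\]
Theorem 5 of \cite{GDTR} asserts that $\mathcal W$ is locally injective, with no geometric condition on $c$. A lower bound on $T$ is needed when the propagation speed is finite, but for large $T$ the linear theory makes the assertion plausible.

The linear proof does not carry over. The difference of two solutions satisfies a wave equation whose coefficients depend on time and are merely smooth. Alinhac and Baouendi \cite{AB} showed that unique continuation can fail for equations of this kind. Their coefficients, however, are chosen freely in space-time, which is impossible in \eqref{eq:main}. M\'etivier \cite{Met} disproved Holmgren's theorem for certain analytic nonlinear problems, but these are not wave equations; see the discussion in \cite{LL}.

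Our first result is that uniqueness fails in a strong sense (Theorem \ref{th:cloak}). Let $n=2$ and let $\M$ be smooth. Suppose that in an arbitrarily thin ring the medium is lossless, $c=|x|$, and $\eta$ is a nonzero constant. Given $T<\infty$, \emph{every} sufficiently small smooth source inside the ring can be extended into the ring so that $u$ vanishes outside it up to time $T$. The extension is smooth and small, and its sign is unrestricted. The medium is not modified and no forcing is applied.

The choice $\M=0$, $d=1$ satisfies the hypotheses of \cite{GDTR}, so the local uniqueness asserted there is false for every $T$. The construction also applies to bounded planar detectors in homogeneous lossless media, for $n=2,3$. The geometry is borderline. The sound speed can satisfy $x\cdot\nabla c\le c$, whereas for $\M=0$ the strict inequality gives uniqueness for small sources and large $T$ (Proposition \ref{pr:sharp}).

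Our second result concerns the classical viscous Westervelt equation, where $\M$ is the Dirac mass (Theorem \ref{th:visc}). Here an arbitrarily short recording distinguishes $f$ from every other smooth nondegenerate source, of any size. The assumption is that the metric $(1-2\eta f)d^{-1}dx^2$ admits a strictly convex function without critical points. The sound speed does not enter this condition. In particular, any constant viscosity $d>0$ rules out silent sources.

The mechanism behind the first result is Westervelt's parametric array \cite{West}, in which high-frequency beams generate low-frequency sound. We show that three nearly parallel beams, confined to the layer, can emit any one prescribed low-frequency mode. The larger quadratic interactions emit nothing, up to negligible errors. Infinitely many such emitters then cancel the outgoing wave exactly. The expansions are those of weakly nonlinear geometric optics \cite{JMR}. Removing an error by the self-interaction of faster oscillations is the idea of convex integration \cite{DS}, and the interplay of low and high norms follows Nash \cite{Nash}.

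For the second result we extend Reznitskaya's transformation between linear heat and wave equations \cite{LRS} to the nonlinear problem. Products become Volterra operators, as in the Borel-plane analysis of the Navier--Stokes equations by Costin and Tanveer \cite{CT}. The Carleman method of Bukhgeim and Klibanov \cite{BK,IY} then applies.

Section \ref{sec:forward} collects the properties of the forward problem. Section \ref{sec:cloak} proves the cloaking theorem, and Section \ref{sec:visc} treats viscous media. Section \ref{sec:concl} lists the cases that remain open.

\section{Analysis of the forward model}\label{sec:forward}

Throughout, $c,d,\eta$ are real and smooth, and they are bounded together with all their derivatives. We assume $c\ge c_0>0$ and $d\ge0$. Initial pressures are real. In Sections \ref{sec:forward} and \ref{sec:cloak} we also assume
\[
\M\in C^\infty([0,T]),\qquad \M(0)\ge0 .
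\]
We consider \eqref{eq:main} on $X=\R^n$ or on $X=\R\times\mathbb T^{n-1}$, where $\mathbb T=\R/2\pi L\mathbb Z$ and $L\in\mathbb N$. Norms $C^s$ of solutions are taken in space-time.

\begin{lem}\label{le:forward}
Given $T$, there are $\varepsilon_*,\varepsilon_1>0$ with the following properties. If $f\in H^\infty(X)$ and $\|f\|_{H^{10}}\le\varepsilon_*$, then \eqref{eq:main} has a unique solution $\mathcal S(f)\in C^\infty([0,T];H^\infty)$, and
\begin{equation}\label{eq:tame}
\|\mathcal S(f)\|_{C^2}\le\varepsilon_1/2,\qquad \|\mathcal S(f)\|_{C^s}\le C_s\|f\|_{H^{s+5}}\quad(s\in\mathbb N).
\end{equation}
If $v\in C^\infty([0,T];H^\infty)$, $v_t(0)=0$ and $\|v\|_{C^2}\le\varepsilon_1$, then
\begin{equation}\label{eq:stab}
\sup_t\|\mathcal S(f)-v\|_{L^2}\le C\|f-v(0)\|_{H^2}+C\sup_t\|\mathcal P(v)\|_{L^2}.
\end{equation}
\end{lem}

\begin{proof}
Put $a=c^2+d\M(0)$ and $N=u-\eta u^2$. Let $k(x,t)$ be the smooth resolvent kernel defined by $1+k*{}=(1+a^{-1}d\M'*{})^{-1}$. We have $\M*\Delta u_t=\M(0)\Delta u-\M\Delta u(0)+\M'*\Delta u$. Hence, whenever $u_t(0)=0$,
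\begin{equation}\label{eq:reduced}
N_{tt}-a\Delta u+k(\cdot,0)N_t+k_t*N_t=(1+k*{})\big(\mathcal P(u)-d\M\Delta u(0)\big).
\end{equation}
Thus \eqref{eq:main} is a quasilinear wave equation with principal part $(1-2\eta u)\partial_t^2-a\Delta$, a given source, and a first-order Volterra term that is local in $x$.

The usual energy method \cite[Section 6.4]{HorN} applies, since the Volterra term only contributes a time integral of the energy. Let $E_s=\|u\|_{H^{s+1}}+\|u_t\|_{H^s}$. As long as $\|u\|_{C^2}$ is small, the Moser inequalities give
\[
E_s(t)\le C_s\|f\|_{H^{s+2}}+C_s\int_0^tE_s(t')\,dt' .
\]
Gr\"onwall's inequality and continuation give existence on $[0,T]$ for small $f$. Expressing time derivatives through \eqref{eq:reduced} and using the Moser inequalities again gives \eqref{eq:tame}.

For $u=\mathcal S(f)$ and $w=v-u$, the difference of the two functions $N$ is $(1-\eta(u+v))w$. Subtracting the two equations \eqref{eq:reduced} and applying the basic energy estimate gives \eqref{eq:stab}.
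\end{proof}

\section{Non-uniqueness in the inverse problem}\label{sec:cloak}

Fix $\ell>0$. We consider two geometries, each with a \emph{layer} $\{0\le y\le\ell\}$:
\begin{enumerate}[(A)]
\item $X=\R^2$, $y=\log|x|$, and $c(x)=|x|$ in the layer;
\item $X=\R\times\mathbb T^{n-1}$ with $n=2,3$, $y=|x_1|-1$, and $c=1$ in the layer.
\end{enumerate}
In both cases we assume that
\begin{equation}\label{eq:layer}
d\,\M=0\ \text{ and }\ \eta\text{ is a nonzero constant in the layer.}
\end{equation}

\begin{thm}[Cloaking]\label{th:cloak}
Assume (A) or (B), and \eqref{eq:layer}. Let $0<T<\infty$, $m\in\mathbb N$ and $\varepsilon>0$. There exist $s_0\in\mathbb N$ and $\varepsilon_0>0$ such that the following holds. For every smooth $f_0$ supported in $\{y\le0\}$ with $\|f_0\|_{H^{s_0}}\le\varepsilon_0$, there is a smooth $h$ supported in $\{0\le y\le\ell/2\}$, with $\|h\|_{H^m}\le\varepsilon$, such that $\mathcal S(f_0+h)$ is defined and
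\[
\mathcal S(f_0+h)=0\qquad\text{in }\{y\ge\ell/2\}\times[0,T].
\]
\end{thm}

\begin{cor}\label{co:pat}
Let $0<T<\infty$.
\begin{enumerate}[(i)]
\item Assume (A) and \eqref{eq:layer}, and let $\Omega\supset\{|x|\le e^\ell\}$. Every $C^\infty$ neighborhood of zero contains infinitely many $f\in C_c^\infty(\Omega)$ with $\mathcal W(f)=0$.
\item Let $X=\R^n$ with $n=2,3$, let $c=1$ and $\M=0$, and let $\eta\neq0$ be constant. Let $\Gamma\subset\{|x_1|\ge1+\ell\}$ be bounded. For every sufficiently small smooth $f_0$ supported in the unit ball, there is $h\in C_c^\infty(\R^n)$, supported in $\{1\le|x_1|\le1+\ell/2\}$, with $\mathcal S(f_0+h)=0$ on $\Gamma\times[0,T]$.
\end{enumerate}
\end{cor}

\begin{proof}
Part (i) is immediate. For (ii), apply case (B) with $L$ large and lift the solution to $\R^n$. Multiply its initial value by a cutoff in $x'=(x_2,\dots,x_n)$ that is supported in one period and equals one for $|x'|\le\sup_\Gamma|x|+2T+1$. Small solutions propagate with speed at most $2$, so the cutoff does not change the solution on $\Gamma\times[0,T]$.
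\end{proof}

We prepare the proof of the theorem in three steps. After multiplying $u$ by a constant, we may assume $\eta=1$ in the layer. Each component of the layer then has coordinates $(y,\theta)\in[0,\ell]\times\mathbb T^{n-1}$, with $L=1$ in case (A), in which $\mathcal P$ equals
\[
\N(u)=\Box u-\partial_t^2(u^2),\qquad \Box=\partial_t^2-\partial_y^2-\Delta_\theta .
\]
In Sections \ref{ss:profiles}--\ref{ss:absorb} we work on $[-T,T]\times\R_y\times\mathbb T^{n-1}$. Our corrections will be even in $t$, so their initial velocity vanishes.

\subsection{Oscillatory profiles}\label{ss:profiles}

Let $\mu$ be a large integer, and put
\[
\lambda=\mu^{120},\qquad \tau_*=\frac{\pi}{4T}.
\]
No exponent below is optimized. Constants may depend on $T$, $L$, fixed exponents and the constants in the hypotheses. They never depend on $\mu$, or on the slots and modes introduced below.

Given a \emph{rate} $\rho\in[\mu,\mu^2]$, an \emph{amplitude of size $A$} is a smooth function satisfying
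\[
|\partial_{t,\theta}^\alpha\partial_y^k a|\le C_{\alpha,k}\,A\,\rho^{|\alpha|}\mu^{10k}\qquad\text{for all }\alpha,k .
\]
A \emph{slot} is a $y$-interval $J$ of length $\mu^{-10}$, together with a number $\omega=\omega_J\in[\tau_*,\rho]$. With a slot we associate $\nu=\sqrt{\lambda\omega}\le\mu^{61}$ and the phases
\[
\Phi_p=\Phi_{J,p}=\lambda(p_1\theta_1-p_0t)+p_2\nu y,\qquad p=(p_0,p_1,p_2)\in\mathbb Z^3 .
\]
Given a family of disjoint slots, a \emph{profile of size $A$}, written $\OO(A)$, is a sum
\[
a_0+\sum_J\sum_{0<|p|\le C}a_{J,p}\,e^{i\Phi_{J,p}},
\]
where $a_0$ and $a_{J,p}$ are amplitudes of size $A$, and $a_{J,p}$ is supported in $\{y\in J\}$. We call $a_0$ the \emph{slow part}, the remainder the \emph{fast part}, and $p$ the \emph{index} of a term. We always keep track of the representation, and statements about supports refer to each term. \emph{Negligible} means of size $\mu^{-N}$ for every $N$.

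Since the slots are disjoint, $\OO(A)\OO(B)=\OO(AB)$, however many slots there are. Also $\partial_t^2\OO(A)=\OO(\lambda^2A)$.

Complex conjugation and $t\mapsto-t$ generate a group $\mathcal G$ of order four, which acts on profiles and commutes with $\N$. By averaging over $\mathcal G$, we may take the slow and fast parts of a real even profile to be real and even. The same averaging applies to approximate solutions of $\Box z=g$ when $g$ is real and even.

Fast sources can be removed without leaving their slot.

\begin{lem}\label{le:fast}
Let $0<|p|\le C$ and $N\in\mathbb N$, and let $a$ be an amplitude of size $A$ supported in a slot $J$. There are amplitudes $b$ and $a'$ supported in $J$, of sizes $A$ and $A\mu^{-N}$, such that $\Box(be^{i\Phi_p})=(a+a')e^{i\Phi_p}$.
\end{lem}

\begin{proof}
We have
\[
e^{-i\Phi_p}\Box e^{i\Phi_p}=\lambda^2(p_1^2-p_0^2)+\lambda\omega p_2^2-2i\lambda(p_0\partial_t+p_1\partial_{\theta_1})+\big(\Box-2ip_2\nu\partial_y\big).
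\]
The last bracket multiplies sizes by at most $\mu^{71}$. Write the whole operator as $D+D'$, where
\[
D=\begin{cases}
\lambda^2(p_1^2-p_0^2),& p_0^2\ne p_1^2,\\
\lambda\omega p_2^2,& p_0=p_1=0,\\
-2i\lambda p_0\big(\partial_t\pm\partial_{\theta_1}+i\omega p_2^2/(2p_0)\big),& p_1=\pm p_0\ne0 .
\end{cases}
\]
In the last case, invert $D$ by integrating along characteristics from $t=0$. This respects the rate because $\omega\le\rho$. In each case $D^{-1}$ preserves supports in $y$ and does not increase sizes, and $D'D^{-1}$ gains at least a factor $\mu^{-49}$. Take $b=D^{-1}\sum_{k<N}(-D'D^{-1})^ka$.
\end{proof}

\subsection{A three-wave emitter}

The next lemma is the central step. It constructs a small oscillation, confined to one slot, that acts as a prescribed slow source.

\begin{lem}\label{le:emit}
Let $\tau\ge\tau_*$ and $j\in L^{-1}\mathbb Z^{n-1}$ satisfy $j_1\le0$ and $\tau+|j|\le\rho$. Let $J$ be a slot with $\omega=\tau-j_1$, and let $\delta\le\mu^{-1000}$ be a fixed power of $\mu$. Let $G(y)$ be an amplitude of size $\delta^3$ supported in the middle third of $J$. Then there is a real even profile $v=\OO(\delta)$ such that
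\[
\N(v)=\cos(\tau t)\Re\big(G(y)e^{ij\cdot\theta}\big)+\OO(\delta^3\mu^{-22}).
\]
Both $v$ and the error are supported in $J$.
\end{lem}

\begin{proof}
\emph{Step 1: the linear waves.} For $\zeta=(\sigma,k)$, write $e_\zeta=e^{i(k\cdot(\theta,y)-\sigma t)}$ and $Q(\zeta)=\sigma^2-k\cdot k$. Then $\Box e_\zeta=-Q(\zeta)e_\zeta$. Let $\mathbf e$ be the unit vector in the $\theta_1$ direction, and set
\[
m_1=m_2=\lambda\mathbf e,\quad m_3=j-2\lambda\mathbf e,\qquad \nu_1=\nu,\quad\nu_2=-\nu,\quad\nu_3=0 .
\]
Define null vectors
\[
\zeta_i=(\tau_i,m_i,\nu_i+\xi_i),\qquad \tau_i=\pm\big(|m_i|^2+(\nu_i+\xi_i)^2\big)^{1/2},
\]
with the plus sign for $i=1,2$ and the minus sign for $i=3$. Write their sum as $\zeta_0=(\tau_0,j,\xi_0)$. On the complex polydisc $|\xi_i|\le3\mu^{11}$, Taylor expansion gives
\begin{equation}\label{eq:freq}
\tau_{1},\tau_2=\lambda+\frac\omega2+O(\mu^{-48}),\quad \tau_3=-2\lambda+j_1+O(\mu^{-48}),\quad \tau_0=\tau+O(\mu^{-48}).
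\end{equation}
The corresponding indices are $p^1=(1,1,1)$, $p^2=(1,1,-1)$ and $p^3=(-2,-2,0)$.

Let $\chi_0(y)$ be a rescaled cutoff, equal to one on the middle third of $J$ and supported in the middle half. Put
\[
\gamma=1+\frac{|j|^2-j_1^2}{\omega^2}\ge1,\qquad a_1=a_2=\delta\chi_0,\qquad a_3=\frac{G}{16\tau^2\gamma\delta^2}.
\]
The $a_i$ have size $\delta$, and $\int|\xi|^k|\hat a_i|\,d\xi\le C_k\delta\mu^{10k}$. Fix $\kappa\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$. For $I\subset\{1,2,3\}$ and a function $\mathfrak m$ of $(\xi_i)_{i\in I}$, define
\[
[\mathfrak m]_I=\int \mathfrak m\prod_{i\in I}\kappa(\mu^{-11}\xi_i)\,\hat a_i(\xi_i)\,e_{\zeta_i}\,\frac{d\xi_i}{2\pi}.
\]
By \eqref{eq:freq}, this is $e^{i\Phi_p}$, with $p=\sum_{i\in I}p^i$, times an amplitude of size $\delta^{|I|}\sup|\mathfrak m|$.

Suppose that $\mathfrak m$ is holomorphic on the polydisc and bounded there by a power of $\mu$. By \eqref{eq:freq}, the same is true of $\mathfrak m\prod_{i\in I}e^{-i\tau_it}$. Cauchy's estimates show that the Fourier multiplier applied to $\bigotimes_{i\in I} a_i$ has a kernel bounded by $C_N\mu^{C}(1+\mu^{11}|\cdot|)^{-N}$. Consequently $[\mathfrak m]_I$ is negligible outside the middle three quarters of $J$. We tacitly multiply these functions, and expressions built from them, by a cutoff that equals one there and is supported in $J$. This changes the identities below only by negligible profiles.

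The functions $\psi_i=[1]_{\{i\}}$ solve $\Box\psi_i=0$. Let $v_1$ be the sum of their twelve images under $\mathcal G$. The twelve indices are
\[
(\pm1,\pm1,\pm1)\quad\text{and}\quad(\pm2,\pm2,0).
\]
Two indices sum to zero only when the waves are conjugate. Three indices sum to zero only when they form one of the four images of $\{p^1,p^2,p^3\}$.

\emph{Step 2: the quadratic terms.} We solve $\Box v_2=\partial_t^2(v_1^2)$ one pair of waves at a time.

First consider a conjugate pair $\psi,\bar\psi$. It satisfies $\psi_{tt}-\psi_{yy}+|m_i|^2\psi=0$ for some $i$. Put
\[
e_\pm=|\psi_t|^2+|\psi_y|^2\pm|m_i|^2|\psi|^2 .
\]
These functions are independent of $\theta$. The energy and momentum identities are
\[
\partial_te_+=2\partial_y\Re(\psi_t\bar\psi_y),\qquad 2\partial_t\Re(\psi_t\bar\psi_y)=\partial_ye_- .
\]
They imply $\partial_t^2e_+=\partial_y^2e_-$, and hence
\[
\Box\big(-|m_i|^{-2}e_-\big)=\partial_t^2\big(2|\psi|^2\big).
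\]
Thus the slow quadratic source has a solution of size $\delta^2$ that stays in the slot.

Next consider the pair obtained by omitting $\psi_i$ from $\{\psi_1,\psi_2,\psi_3\}$. Put
\[
\sigma_i=\tau_0-\tau_i,\qquad q_i=Q(\zeta_0-\zeta_i),\qquad \omega_0=\tau_0-j_1=\omega+O(\mu^{-48}).
\]
Since $Q(\zeta_i)=0$ and $m_i=\tau_i\mathbf e+O(\mu^2)$, we have
\begin{equation}\label{eq:q}
q_i=2\omega_0\sigma_i+r_i,\qquad r_i=2\xi_0\nu_i+O(\mu^{22}).
\end{equation}
In particular, $q_1,q_2=-2\nu^2(1+O(\mu^{-48}))$ and $q_3=4\nu^2(1+O(\mu^{-48}))$. So $\sigma_i^2/q_i$ is holomorphic and $O(\lambda)$ on the polydisc, and
\[
W_i=[2\sigma_i^2/q_i]_{\{1,2,3\}\setminus\{i\}}\qquad\text{solves}\qquad\Box W_i=\partial_t^2\Big(2\prod_{k\ne i}\psi_k\Big).
\]
For the images of these pairs under $\mathcal G$ we use the images of $W_i$.

All other products are fast, and we apply Lemma \ref{le:fast} to them. We obtain a real even $v_2=\OO(\lambda^2\delta^2)$ with $\Box v_2=\partial_t^2(v_1^2)+\OO(\delta^4)$.

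\emph{Step 3: the cubic terms.} By Step 1, the slow part of $-\partial_t^2(2v_1v_2)$ is the sum of the four images of
\[
-2\partial_t^2\sum_{i=1}^3\psi_iW_i=[4\tau_0^2S]_{\{1,2,3\}},\qquad S=\sum_{i=1}^3\frac{\sigma_i^2}{q_i}.
\]
The terms of $S$ are large and cancel to leading order. To compute what remains, use the exact identities $\sum q_i=Q(\zeta_0)$ and $\sum\sigma_i=2\tau_0$. Together with \eqref{eq:q}, they give
\[
4\omega_0^2S=\sum_i\frac{(q_i-r_i)^2}{q_i}=8\omega_0\tau_0-Q(\zeta_0)+\sum_i\frac{r_i^2}{q_i}.
\]
By \eqref{eq:q}, the last sum is $-4\xi_0^2+O(\mu^{-26})$. Since $2\omega\tau-\tau^2+j_1^2=\omega^2$, we conclude that
\begin{equation}\label{eq:S}
S=\gamma+\frac{3(\tau^2-|j|^2-\xi_0^2)}{4\omega^2}+O(\mu^{-26}).
\end{equation}
In particular, $S=O(\mu^{22})$.

Let $\Pi=a_1a_2a_3\,e^{i(j\cdot\theta-\tau t)}$. On $\Pi$, the multiplier $\tau^2-|j|^2-\xi_0^2$ acts as $-\Box$. Replacing $\tau_0^2e^{-i\tau_0t}$ by $\tau^2e^{-i\tau t}$ produces a relative error $O(\mu^{-48})$, together with its time derivatives. Removing the cutoffs $\kappa$ from the main terms produces a negligible error. As $\tau^2\le\mu^4$, formula \eqref{eq:S} yields
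\[
[4\tau_0^2S]_{\{1,2,3\}}=4\tau^2\gamma\,\Pi-\Box\big(3\tau^2\omega^{-2}\Pi\big)+\OO(\delta^3\mu^{-22}).
\]
The four images of $4\tau^2\gamma\Pi$ sum to $\cos(\tau t)\Re(Ge^{ij\cdot\theta})$.

Let $v_3$ be the sum of the four images of $3\tau^2\omega^{-2}\Pi$ and of the real even solution, given by Lemma \ref{le:fast}, for the fast part of $\partial_t^2(2v_1v_2)$. Then $v_3=\OO(\lambda^4\delta^3)$ and
\[
\Box v_3-\partial_t^2(2v_1v_2)=\cos(\tau t)\Re(Ge^{ij\cdot\theta})+\OO(\delta^3\mu^{-22}).
\]
Set $v=v_1+v_2+v_3$. The remaining terms in $\N(v)$ are $\OO(\lambda^6\delta^4)$, and $\lambda^6\delta\le\mu^{-280}$.
\end{proof}

\subsection{Absorption of a wave in a thin layer}\label{ss:absorb}

We now treat a general slow source. Each of its modes receives its own slot, so different emitters do not interact.

\begin{prop}\label{pr:absorb}
Fix integers $K\ge10^4$ and $R\ge1$. Let $b$ and $E$ be real even amplitudes of size $\mu^{-K}$ and rate $\mu$. Suppose that $b$ is supported in $\{y\le\mu^{-3}\}$ and $E$ in $\{0\le y\le\mu^{-3}\}$. For large $\mu$, there is a smooth real even $w$, supported in $\{0\le y\le\mu^{-2}\}$, such that
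\begin{equation}\label{eq:wbound}
|\partial^\alpha w|\le C_\alpha\,\mu^{-K/4+120|\alpha|}\qquad\text{for all }\alpha,
\end{equation}
and such that
\[
\mathcal R(w):=E+\Box w-\partial_t^2(2bw+w^2)\qquad\text{satisfies}\qquad|\mathcal R(w)|\le C\mu^{-K-R}.
\]
\end{prop}

\begin{proof}
Put $\epsilon_r=\mu^{-K-r}$ and $\rho_r=\mu^{1+r/R}$. For $0\le r\le R$ we construct real even profiles $w^r$ of rate $\rho_r$ with
\[
w^r=\OO(\mu^{-K/4}),\qquad \mathcal R(w^r)=\OO(\epsilon_r).
\]
The supports of these two profiles, and all their slots, will lie in $\{0\le y\le(r+1)\mu^{-3}\}$. We start from $w^0=0$, and $w=w^R$ will prove the proposition.

Suppose $w^r$ is given. Lemma \ref{le:fast} provides a real even $z'=\OO(\epsilon_r)$, supported in the existing slots, such that $\Box z'$ cancels the fast part of $\mathcal R(w^r)$ up to $\OO(\epsilon_{r+1})$.

Let $e$ be the slow part. Extend it in $t$ to an even function supported in $|t|<2T$. Seeley's extension \cite{Seeley} preserves the amplitude bounds. Expand
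\[
e=\sum_{\tau,j}\cos(\tau t)\Re\big(e_{\tau,j}(y)e^{ij\cdot\theta}\big),\qquad \tau\in\{\tau_*,3\tau_*,5\tau_*,\dots\},\quad j_1\le0 .
\]
Integration by parts gives
\[
|\partial_y^ke_{\tau,j}|\le C_{k,N}\,\epsilon_r\mu^{10k}\big(1+(\tau+|j|)/\rho_r\big)^{-N}.
\]
The modes with $\tau+|j|>\rho_{r+1}$ therefore have a negligible sum. At most $C\mu^6$ modes remain. Assign to them disjoint slots $J_{\tau,j}$, with $\omega=\tau-j_1$, inside the interval $((r+1)\mu^{-3},(r+2)\mu^{-3})$. There is room because $C\mu^{6}\mu^{-10}<\mu^{-3}$.

For each remaining mode, solve
\[
\phi''+(\tau^2-|j|^2)\phi=e_{\tau,j},\qquad \phi=0\ \text{ for }y\le0 .
\]
Since $|\tau^2-|j|^2|\le\mu^4$, the solution $\phi_{\tau,j}$ has size $\epsilon_r$ on $[0,\mu^{-2}]$. Let $\chi_{\tau,j}(y)$ be a rescaled cutoff passing from $1$ to $0$ in the middle third of $J_{\tau,j}$. Define
\[
z''=\sum_{\tau,j}\cos(\tau t)\Re\big(\chi_{\tau,j}\phi_{\tau,j}e^{ij\cdot\theta}\big),\qquad G_{\tau,j}=2\chi_{\tau,j}'\phi_{\tau,j}'+\chi_{\tau,j}''\phi_{\tau,j}.
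\]
Then $z''=\OO(\mu^6\epsilon_r)$ with rate $\rho_{r+1}$, and
\[
e+\Box z''=-\sum_{\tau,j}\cos(\tau t)\Re\big(G_{\tau,j}e^{ij\cdot\theta}\big)+\OO(\epsilon_{r+1}).
\]

Each $G_{\tau,j}$ has size $\delta^3:=\mu^{20}\epsilon_r$, and $\delta\le\mu^{-K/4}$. Let $v$ be the sum of the emitters given by Lemma \ref{le:emit}. Their supports are disjoint, so $\N(v)$ cancels the last sum up to $\OO(\mu^{-2}\epsilon_r)$.

Put $z=z'+z''$ and $w^{r+1}=w^r+z+v$. Since $(b+w^r)v=0$,
\[
\mathcal R(w^{r+1})=\big[\mathcal R(w^r)+\Box z+\N(v)\big]-\partial_t^2\big(2(b+w^r+v)z+z^2\big).
\]
The bracket is $\OO(\epsilon_{r+1})$ by construction. The last term is $\OO(\lambda^2\mu^{6-K/4}\epsilon_r)$, which is smaller. This completes the induction.
\end{proof}

\subsection{Construction of the cloak}

\begin{proof}[Proof of Theorem \ref{th:cloak}]
In case (B), each correction is made in both components of the layer. Starting from a large integer $\mu_0$ and $y_0=0$, set
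\[
\mu_{k+1}=\mu_k^{300},\qquad y_{k+1}=y_k+\mu_k^{-2}.
\]
We take $\mu_0$ so large that $\lim y_k<\ell/2$ and $\sum\mu_k^{-1}\le\min(\varepsilon,\varepsilon_*/2)$.

For an integer $K\ge10^4$, write $s=2000K$. Consider a smooth $f_k$ supported in $\{y\le y_k\}$, with $\|f_k\|_{H^{10}}\le\varepsilon_*/2+\sum_{i<k}\mu_i^{-1}$. We say that it has property $(H_{k,K})$ if
\begin{equation}\label{eq:H}
\sup_t\|\mathcal S(f_k)\|_{L^2(y\ge y_k)}\le\mu_k^{-2K},\qquad \|f_k\|_{H^{s+5}}\le\mu_k^{s/2}.
\end{equation}

\emph{Step 1: one correction.} We show that there is $\mu_*(K)$ such that, if $\mu=\mu_k\ge\mu_*(K)$, we can pass from $(H_{k,K})$ to $(H_{k+1,K})$.

Let $u=\mathcal S(f_k)$. For $y_k\le y\le\ell$ its Cauchy data vanish, so by the equation all its time derivatives vanish there at $t=0$. Its even extension is therefore a smooth solution of $\N(u)=0$ on
\[
D=[-T,T]\times[y_k,\ell]\times\mathbb T^{n-1}.
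\]
By \eqref{eq:tame} and \eqref{eq:H}, $\|u\|_{C^s(D)}\le C\mu^{s/2}$. Sobolev embedding and interpolation give
\[
\|u\|_{C^0(D)}\le C\|u\|_{L^2(D)}^{1-3/s}\|u\|_{H^s(D)}^{3/s}\le C\mu^{2-2K}.
\]
Extend $u$ beyond $D$ by Seeley's method. Then convolve at scale $\mu^{-1}$ with a real Schwartz kernel that is even in $t$, has integral one, and has all higher moments zero. The result $u^\flat$ is real and even, and
\[
|\partial^\alpha u^\flat|\le C_\alpha\mu^{2-2K+|\alpha|},\qquad \|u-u^\flat\|_{C^2(D)}\le C\mu^{2-s/2}.
\]
The constants are independent of $k$, since $\ell-y_k\ge\ell/2$.

Let $\chi(y)$ be a rescaled cutoff passing from $1$ to $0$ inside $(y_k,y_k+\mu^{-3})$. Put
\[
E[g]=\N(\chi g)-\chi\N(g)=-2\chi'g_y-\chi''g+(\chi-\chi^2)\partial_t^2(g^2).
\]
After translating $y$ by $y_k$, apply Proposition \ref{pr:absorb} with $b=\chi u^\flat$, $E=E[u^\flat]$ and $R=s$. Call the result $w_k$, and set
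\[
\tilde u=\chi u+w_k,\qquad f_{k+1}=f_k+w_k(0).
\]
Then $\tilde u$ has Cauchy data $(f_{k+1},0)$ and vanishes for $y\ge y_{k+1}$. For large $\mu$ we have $\|\tilde u\|_{C^2}\le\varepsilon_1$, and \eqref{eq:wbound} gives
\begin{equation}\label{eq:small}
\|w_k(0)\|_{H^{\lfloor K/1000\rfloor}}\le\mu_k^{-1}.
\end{equation}

The memory term is local in $x$, so $\mathcal P(\tilde u)$ vanishes outside $\{y_k\le y\le y_{k+1}\}$. In that set,
\[
\mathcal P(\tilde u)=\mathcal R(w_k)+E[u]-E[u^\flat]-2\partial_t^2\big(\chi(u-u^\flat)w_k\big)=O(\mu^{8-s/2}).
\]
By \eqref{eq:stab}, for large $\mu$,
\begin{equation}\label{eq:gain}
\sup_t\|\mathcal S(f_{k+1})\|_{L^2(y\ge y_{k+1})}\le C\mu^{8-1000K}\le\mu_{k+1}^{-2(K+1)}.
\end{equation}
Finally,
\[
\|f_{k+1}\|_{H^{s+5}}\le\mu^{s/2}+C\mu^{120(s+5)}\le\mu^{150s}=\mu_{k+1}^{s/2}.
\]
This proves $(H_{k+1,K})$.

\emph{Step 2: increasing $K$.} Repeat Step 1 with $K$ fixed, and let $s'=2000(K+1)$. Estimate \eqref{eq:wbound} holds for derivatives of every order, so
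\[
\|f_{k+1}\|_{H^{s'+5}}\le C'\mu_k^{120(s'+5)},
\]
with $C'$ independent of $k$. After finitely many repetitions, the right side is at most $\mu_{k+1}^{s'/2}$ and $\mu_{k+1}\ge\mu_*(K+1)$. By \eqref{eq:gain}, property $(H_{k+1,K+1})$ then holds, and we continue with $K+1$. In this way the values of $K$ used in the iteration tend to infinity.

\emph{Step 3: start and limit.} Begin with $K=1000\max(m,10)$ and $\mu_0\ge\mu_*(K)$, and put $s_0=2000K+5$. By Lemma \ref{le:forward}, $(H_{0,K})$ holds for every $f_0$ as in the theorem, provided $\varepsilon_0$ is small enough.

By \eqref{eq:small} and Step 2, the series $h=\sum_kw_k(0)$ converges in every Sobolev space, and $\|h\|_{H^m}\le\varepsilon$. Its support lies in $\{0\le y\le\ell/2\}$. By \eqref{eq:stab}, $\mathcal S(f_k)\to\mathcal S(f_0+h)$ in $C([0,T];L^2)$. The first inequality in \eqref{eq:H} shows that the limit vanishes for $y\ge\ell/2$.
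\end{proof}

The sound speed in (A) lies on the boundary of the class for which the classical multiplier method \cite{Lions} gives uniqueness.

\begin{prop}\label{pr:sharp}
Let $\M=0$ and $x\cdot\nabla c<c$ on $\overline\Omega$. For each sufficiently large $T$, the map $\mathcal W$ is injective on the functions in $C_c^\infty(\Omega)$ of sufficiently small $H^{10}$ norm.
\end{prop}

\begin{proof}
Let $u_1,u_2$ have the same data, and put $w=u_1-u_2$ and $\varrho=c^{-2}(1-\eta(u_1+u_2))$. Then $(\varrho w)_{tt}=\Delta w$. The energy estimate for the exterior Dirichlet problem gives $w=0$ outside $\Omega$.

Choose $\kappa>0$ with $x\cdot\nabla c\le(1-2\kappa)c$ on $\overline\Omega$, and put
\[
E=\frac12\int\big(\varrho w_t^2+|\nabla w|^2\big),\qquad I=\int\varrho w_t\Big(x\cdot\nabla w+\big(\tfrac n2-1+\kappa\big)w\Big).
\]
Let $\epsilon=\|u_1+u_2\|_{C^2}$. Integration by parts and Poincar\'e's inequality give $|I|\le CE$, $|E'|\le C\epsilon E$, and
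\[
I'+\int\Big[\big((1-\kappa)\varrho+\tfrac12x\cdot\nabla\varrho\big)w_t^2+\kappa|\nabla w|^2\Big]\le C\epsilon E .
\]
Here $C$ is independent of $T$. For small $\epsilon$ we get $I'+\kappa E\le0$ and $E(0)/2\le E\le2E(0)$ on $[0,T]$. Thus $\kappa TE(0)\le6CE(0)$, and $E(0)=0$ if $T>6C/\kappa$.
\end{proof}

For an example, take $\chi\in C_c^\infty(\R)$ with $0\le\chi\le1$, $y\chi'(y)\le0$, and $\chi=1$ on $[-\ell,\ell]$. The speed $c=\exp(y\chi(y))$, where $y=\log|x|$, satisfies both (A) and $x\cdot\nabla c\le c$. It is the $C^\infty$ limit, as $\vartheta\uparrow1$, of the speeds $c^\vartheta$, to which Proposition \ref{pr:sharp} applies.

\section{Uniqueness in the presence of viscosity}\label{sec:visc}

We now let $\M$ be the Dirac mass and assume $d\ge d_0>0$. On $\R^n$, $n\le3$, the model becomes
\begin{equation}\label{eq:visc}
u_{tt}-c^2\Delta u-d\,\Delta u_t=\eta(u^2)_{tt},\qquad u(0)=f,\quad u_t(0)=0 .
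\end{equation}
We call $f\in C_c^\infty(\Omega)$ \emph{nondegenerate} if $1-2\eta f>0$. Solutions are taken in $C^2([0,T];H^2(\R^n))$. Their existence for short times is part of Proposition \ref{pr:transform}. The auxiliary notation of Section \ref{sec:cloak} is no longer in force.

\begin{thm}\label{th:visc}
Let $f_1,f_2$ be nondegenerate, and let $u_1,u_2$ be the corresponding solutions of \eqref{eq:visc} on $[0,T]$, for some $T>0$. Assume that some $\psi\in C^\infty(\overline\Omega)$ without critical points has positive definite Hessian with respect to the metric
\[
g=\frac{1-2\eta f_1}{d}\,dx^2 .
\]
If $u_1=u_2$ on $\partial\Omega\times[0,T]$, then $f_1=f_2$.
\end{thm}

For $n=1$, take $\psi$ to be the exponential of $g$-arclength, so uniqueness is unconditional. If $d$ is constant and $\|\eta f_1\|_{C^1}$ is small, take $\psi=|x-x_0|^2$ with $x_0\notin\overline\Omega$.

To prove the theorem, we first rewrite the equation. Put
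\[
a=1-2\eta f,\qquad \beta=c^2/d,\qquad \mathcal Au=d\big(2\nabla\beta\cdot\nabla u+(\Delta\beta)u\big),\qquad z=u_t+\beta u .
\]
Then \eqref{eq:visc} is equivalent to
\begin{equation}\label{eq:par}
az_t-d\Delta z=a\beta u_t-\mathcal Au+\eta\big((u-f)^2\big)_{tt}.
\end{equation}

\begin{lem}\label{le:viscuniq}
Let $D$ be $\R^n$ or $\R^n\setminus\overline\Omega$. Suppose that two solutions of \eqref{eq:visc} with nondegenerate sources agree in $D$ at $t=0$, and on $\partial D$ for all $t$. Then they agree in $D$ for small $t$.
\end{lem}

\begin{proof}
Let $w=u_1-u_2$, $\tilde z=w_t+\beta w$ and $A=1-\eta(u_1+u_2)$. For small $t$, $A$ has a positive lower bound, and
\[
|A\tilde z_t-d\Delta\tilde z|\le C(|\tilde z|+|w|+|\nabla w|).
\]
Multiply the left-hand expression by $\tilde z/d$ and integrate over $D$. With $E=\int_DAd^{-1}\tilde z^2+\|w\|_{H^1(D)}^2$, we obtain
\[
\frac{\mathrm d}{\mathrm dt}\int_DAd^{-1}\tilde z^2+2\|\nabla\tilde z\|_{L^2(D)}^2\le CE .
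\]
The relation $w_t=\tilde z-\beta w$ gives $\frac{\mathrm d}{\mathrm dt}\|w\|_{H^1(D)}^2\le\|\nabla\tilde z\|_{L^2(D)}^2+CE$. Hence $E'\le CE$, and $E(0)=0$.
\end{proof}

\subsection{Transformation to a wave equation}

For continuous $F$ with $|F(\sigma)|\le Ce^{C\sigma^2}$, and for small $t>0$, put
\[
\mathcal TF(t)=\frac1{\sqrt{\pi t}}\int_0^\infty e^{-\sigma^2/4t}F(\sigma)\,d\sigma .
\]
Primes will denote $\sigma$-derivatives. The map $\mathcal T$ is injective, being a Laplace transform in $\sigma^2$. It sends $\sigma^{2k}/(2k)!$ to $t^k/k!$, and $\mathcal TF(0+)=F(0)$. If $F'(0)=0$ and $F',F''$ satisfy the same growth condition, then $\partial_t\mathcal TF=\mathcal TF''$.

To transform the nonlinearity, write $\sigma_1=\sigma\cos\alpha_1$ and $\sigma_2=\sigma\sin\alpha_1\cos\alpha_2$, and define
\begin{equation}\label{eq:B}
\mathcal B(P,R)(\sigma)=\frac{4\sigma}{\pi}\int_0^{\pi/2}\!\!\int_0^{\pi/2}\big[P(\sigma_1)+\sigma_1P'(\sigma_1)\sin^2\alpha_2\big]R'(\sigma_2)\cos\alpha_2\,d\alpha_1\,d\alpha_2 .
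\end{equation}
This expression involves only the values of $P$ and $R$ on $[0,\sigma]$.

\begin{lem}\label{le:B}
Let $\Lambda\ge1$. Let $P,R$ be $C^1$ functions with values in $\R$ or in the algebra $H^4(\R^n)$, and suppose that $P,P',R,R'$ have norms at most $e^{\Lambda\sigma^2}$. Then
\[
\|\mathcal B(P,R)(\sigma)\|\le C\sigma e^{\Lambda\sigma^2},
\]
with $C$ independent of $\Lambda$. If $P,P',R,R'$ vanish at $\sigma=0$, then for small $t$
\begin{equation}\label{eq:TB}
\mathcal T\mathcal B(P,R)=2\,\partial_t\Big(\mathcal TP\int_0^t\mathcal TR\Big).
\end{equation}
\end{lem}

\begin{proof}
We have $\sigma_1^2+\sigma_2^2=\sigma^2(1-\sin^2\alpha_1\sin^2\alpha_2)$. This gives the bound for the first term of \eqref{eq:B}. For the second, use also
\[
\sigma\sin\alpha_2\int_0^{\pi/2}e^{-\Lambda\sigma^2\sin^2\alpha_1\sin^2\alpha_2}\,d\alpha_1\le C .
\]

It suffices to prove \eqref{eq:TB} for scalar functions. Take $P=\sigma^{2k}/(2k)!$ and $R=\sigma^{2l}/(2l)!$, with $k,l\ge1$. In terms of Euler's beta function $\mathrm B$,
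\begin{align*}
\mathcal B(P,R)&=\frac{\mathrm B(k+\frac12,l)\,\mathrm B(l+\frac12,\frac12)}{\pi\,(2k)!\,(2l-1)!}\Big(1+\frac k{l+1}\Big)\sigma^{2k+2l}\\
&=\frac{2\,(k+l+1)!}{k!\,(l+1)!}\,\frac{\sigma^{2k+2l}}{(2k+2l)!}.
\end{align*}
Its transform is $2(k+l+1)t^{k+l}/(k!\,(l+1)!)$, as required.

In general, the odd extensions of $P'$ and $R'$ are limits of odd polynomials in the norm $\sup e^{-2\Lambda\sigma^2}|\cdot|$. Indeed, polynomials times a fixed Gaussian are dense in $C_0(\R)$. For $0<t<1/(8\Lambda)$, both sides of \eqref{eq:TB} are continuous under this approximation.
\end{proof}

Consider now the system, for $\sigma>0$,
\begin{equation}\label{eq:wave}
\begin{aligned}
&aZ''-d\Delta Z=a\beta P-\mathcal AU+\eta\,\mathcal B(P,P),\qquad U''+\beta U=Z,\qquad P=Z-\beta U,\\
&(Z,Z',U,U')|_{\sigma=0}=(\beta f,0,f,0).
\end{aligned}
\end{equation}
Its principal part is independent of $\sigma$ and of $c$.

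\begin{prop}\label{pr:transform}
For every nondegenerate $f$, system \eqref{eq:wave} has a solution on $[0,\infty)$ with
\[
Z\in C([0,\infty);H^5)\cap C^1([0,\infty);H^4)\cap C^2([0,\infty);H^3).
\]
The corresponding norms grow at most like $e^{C\sigma^2}$. For small $t$, the function $u=\mathcal TU$ is the solution of \eqref{eq:visc}.
\end{prop}

\begin{proof}
For $\Lambda\ge1$, use the norm
\[
\|Z\|_\Lambda=\sup_{\sigma\ge0}e^{-\Lambda\sigma^2}\big(\|Z\|_{H^5}+\|Z'\|_{H^4}\big).
\]
Given $Z$ with the prescribed initial values, define
\begin{equation}\label{eq:U}
U=\cos(\sqrt\beta\,\sigma)f+\int_0^\sigma\frac{\sin(\sqrt\beta(\sigma-\varsigma))}{\sqrt\beta}\,Z(\varsigma)\,d\varsigma
\end{equation}
and $P=Z-\beta U$. For large $\Lambda$, the inequality $\sigma^2-\varsigma^2\ge\sigma(\sigma-\varsigma)$ gives
\begin{equation}\label{eq:duh}
\int_0^\sigma e^{C(\sigma-\varsigma)}(1+\varsigma)e^{\Lambda\varsigma^2}d\varsigma\le C'\Lambda^{-1/2}e^{\Lambda\sigma^2}.
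\end{equation}
Hence $\|U\|_\Lambda+\|P\|_\Lambda\le C(\|f\|_{H^5}+\|Z\|_\Lambda)$.

On a ball $\|Z\|_\Lambda\le r$, Lemma \ref{le:B} bounds the $H^4$ norm of the right side of the wave equation by $C_r(1+\sigma)e^{\Lambda\sigma^2}$. Bilinearity gives the corresponding Lipschitz bound. The linear wave group has norm at most $Ce^{C\sigma}$ on $H^5\times H^4$, so the free solution is bounded in $\|\cdot\|_\Lambda$ uniformly in $\Lambda$. Take $r$ larger than twice this bound, and then take $\Lambda$ large. By \eqref{eq:duh}, Duhamel's formula defines a contraction on the ball. Its fixed point solves \eqref{eq:wave}, and the equation gives the bound on $Z''$.

Since $P=U''$ and $P(0)=P'(0)=0$, the function $u=\mathcal TU$ satisfies $u_t=\mathcal TP$ and $u_{tt}=\mathcal TP''$. It has Cauchy data $(f,0)$. By \eqref{eq:TB}, $\mathcal T\mathcal B(P,P)=((u-f)^2)_{tt}$. Applying $\mathcal T$ to \eqref{eq:wave} therefore gives \eqref{eq:par}. Uniqueness follows from Lemma \ref{le:viscuniq}.
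\end{proof}

\subsection{Recovery of the initial pressure}

\begin{proof}[Proof of Theorem \ref{th:visc}]
Let $(Z_i,U_i,P_i)$ be the solution of \eqref{eq:wave} for $f_i$. Put
\[
h=f_1-f_2,\quad Y=Z_1-Z_2,\quad V=U_1-U_2,\quad D=P_1-P_2=Y-\beta V .
\]
By Lemma \ref{le:viscuniq}, $u_1=u_2$ outside $\Omega$ for small $t$. Since $\mathcal T$ is injective, $V$ and $Y$ vanish outside $\Omega$ for \emph{all} $\sigma\ge0$. Moreover, $Y(0)=\beta h$ and $Y'(0)=0$.

Let $a_1=1-2\eta f_1$ and $\mathcal L=a_1\partial_\sigma^2-d\Delta$. Subtracting the two equations gives
\[
\mathcal LY=2\eta h\,(Z_2''-\beta P_2)+a_1\beta D-\mathcal AV+\eta\big(\mathcal B(D,P_1)+\mathcal B(P_2,D)\big).
\]
On bounded $\sigma$-intervals, $Z_2''$, $P_i$ and $P_i'$ are bounded functions. Taking $\sigma_1$ as the variable of integration in \eqref{eq:B} gives
\[
|\mathcal B(D,P_1)|\le C\int_0^\sigma(\sigma-\varsigma)^{-1/2}\big(|D|+|D'|\big)\,d\varsigma .
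\]
The measure $\cos\alpha_2\,d\alpha_1d\alpha_2$ is area measure on an octant of the unit sphere, under which the coordinate $\sigma_2/\sigma$ is uniformly distributed. Hence $|\mathcal B(P_2,D)|\le C\int_0^\sigma|D'|\,d\varsigma$. Estimating $V$ by \eqref{eq:U}, we obtain on bounded $\sigma$-intervals
\begin{equation}\label{eq:ineq}
|\mathcal LY|\le C\Big(|h|+|\nabla h|+|Y|+\int_0^\sigma\frac{|Y|+|Y'|+|\nabla Y|}{\sqrt{\sigma-\varsigma}}\,d\varsigma\Big).
\end{equation}

We may assume $\psi\ge1$. The principal symbol of $\mathcal L$ is a nonzero multiple of $p=\xi_0^2-|\xi|_g^2$. If $\vartheta>0$ is small, then at every nonzero characteristic covector over $\overline\Omega\times\R$,
\[
\{p,\{p,\psi-\vartheta\sigma^2\}\}=4\operatorname{Hess}_g\psi(\xi^\sharp,\xi^\sharp)-8\vartheta\xi_0^2>0 .
\]
The operator is of second order with real coefficients, so the level surfaces of $\psi-\vartheta\sigma^2$ are strongly pseudoconvex.

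Choose $\sigma_*$ with $\vartheta\sigma_*^2\ge\max\psi$, and put $\varphi=\exp(\kappa(\psi-\vartheta\sigma^2))$ with $\kappa$ large. H\"ormander's Carleman estimate \cite[Sections 28.2--28.3]{Hor4} states that
\begin{equation}\label{eq:carl}
\int e^{2s\varphi}\big(s|\nabla_{x,\sigma}W|^2+s^3|W|^2\big)\le C\int e^{2s\varphi}|\mathcal LW|^2
\end{equation}
for all large $s$ and all $W\in H^2(\R^{n+1})$ supported in $\overline\Omega\times[-\sigma_*-1,\sigma_*+1]$.

Extend $Y$ evenly in $\sigma$. Let $W=\chi(\sigma)Y$, where $\chi$ is even, equals one for $|\sigma|\le\sigma_*$, and vanishes for $|\sigma|\ge\sigma_*+1$. Define
\[
I=\int e^{2s\varphi}\big(|\nabla_{x,\sigma}W|^2+|W|^2\big),\qquad F=\int e^{2s\varphi}|\mathcal LW|^2,
\]
\[
H=\int_\Omega e^{2s\varphi(x,0)}\big(|\nabla h|^2+|h|^2\big)\,dx .
\]

We estimate $F$ from \eqref{eq:ineq}. The weight decreases in $|\sigma|$, so Young's inequality bounds the contribution of the Volterra term on $|\sigma|\le\sigma_*$ by $CI$. On the same interval, $\varphi(x,0)-\varphi(x,\sigma)\ge\sigma^2/C$, so the terms containing $h$ contribute at most $Cs^{-1/2}H$. For $|\sigma|\ge\sigma_*$ we have $\varphi\le1$. Thus
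\[
F\le CI+Cs^{-1/2}H+Ce^{2s}.
\]
By \eqref{eq:carl}, $sI\le CF$. For large $s$, it follows that
\[
sI+F\le Cs^{-1/2}H+Ce^{2s}.
\]

On the other hand, differentiate
\[
\int e^{2s\varphi}\big(a_1d^{-1}|W'|^2+|\nabla W|^2+|W|^2\big)\,dx
\]
in $\sigma$, integrate by parts in $x$, and integrate over $\sigma>0$. Since $W(0)=\beta h$ and $\beta$ has a positive lower bound, this gives $H\le C(sI+F)$.

Hence $H\le Ce^{2s}$ for large $s$. But $\varphi(x,0)\ge e^\kappa>1$, so letting $s\to\infty$ gives $h=0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The uniqueness theorem of linear PAT does not extend to the Westervelt equation. For any nonzero nonlinearity and any finite recording time, a thin lossless layer of type (A) or (B) can hide every sufficiently small smooth source. Viscous damping gives the opposite conclusion. Under a convexity condition that does not involve the sound speed, an arbitrarily short recording determines the source.

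Several cases are not settled here. The cloak depends on $T$, we do not control its sign, and its construction uses the absence of damping inside the layer. Our example with complete data on a bounded Euclidean domain is two-dimensional; in three dimensions we treat slabs and planar detectors. We do not know whether cloaking persists when a relaxation kernel acts in the layer itself, or whether the convexity condition in Theorem \ref{th:visc} can be removed for $n\ge2$.

\end{document}
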